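# Optimize First, Select Second: The Sample Complexity of Variable Selection in High-dimensional Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of $D$ variables is drawn from a Gaussian process (GP) that depends on only $d$ of them. We determine how many evaluations, at noise variance $\sigma^2$, are needed to identify these variables. For $d^2\le D\le e^d$, $\sigma\ge 1/d$ and large $d$, the answer is

$$\Theta\left(\frac{d\log D}{\log\big(1+\sqrt{d\log D}/\sigma^2\big)}\right).$$

This holds for squared-exponential, Matérn and all other continuous radial kernels that are valid in every dimension. At high noise the cost is $\sigma^2\sqrt{d\log D}$, whereas every fixed design needs order $\sigma^2 d\log D$. At fixed noise we also find the exact constant: for the standard kernels, recovery has a sharp threshold at $2\log\binom Dd/\log d$ evaluations. Our algorithms first climb to a high function value and then use the peak to amplify their tests. We show that at high noise every sample-optimal method must optimize in this way.

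## 1. Introduction

Many high-dimensional objective functions depend on a few unknown *active* variables. Chen, Castro & Krause (2012) modeled such a function as a GP sample and proposed to select the active variables first and optimize afterwards. Their Hierarchical Diagonal Sampling (HDS) algorithm finds $d$ active variables among $D$ using $d\log D$ evaluations, times a polylogarithmic factor. In their experiments the cost grows linearly with the noise variance. A count of $\sigma^2d\log D$ looks unavoidable, since the answer carries about $d\log D$ bits and a noisy evaluation of a unit-variance function seems to carry about $1/\sigma^2$ bits.

We show that this count can be beaten by reversing the two stages. For $m\le d$, about $\sigma^2m$ evaluations suffice to reach a point of height $\sqrt m$ without knowing any active variable. The resulting peak falls off steeply along *every* active coordinate, so a test made there is $m$ times more informative. The total cost is about

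$$\sigma^2m+\frac{\sigma^2 d\log D}{m},$$

which is of order $\sigma^2\sqrt{d\log D}$ for the best $m$. At moderate noise, one evaluation near the peak returns many bits.

We turn this idea into two algorithms and prove matching lower bounds. The first algorithm runs in polynomial time, knows neither $d$ nor the individual bandwidths, and attains the rate in the abstract (Theorem 5.2). The second uses two batches of evaluations and attains the exact threshold at fixed noise (Theorem 5.3). For example, when $D=d^2$, asymptotically two evaluations per active variable are necessary and sufficient.

**Related Work** The HDS bound is the best earlier recovery guarantee that we know for this model. Hellsten et al. (2025) replace the HDS tree with Bayesian group tests around a default point, again before optimizing, and assess the method empirically. Eriksson & Jankowiak (2021) learn relevance during optimization through a sparsity prior. Comminges & Dalalyan (2012) and Jiang & Tokdar (2021) analyze nonparametric selection from passively collected data. In sparse linear models with Gaussian noise, adaptivity gains only logarithmic factors (Arias-Castro et al., 2013). Here it gains a polynomial factor.

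Several of our ingredients have precedents. Moving a group of variables together is the diagonal sampling of Chen et al., and random groups appear in Tyagi & Gärtner (2013) and Nayebi et al. (2019). Gradient steps on high-dimensional GP samples are studied by Wu et al. (2023) and Benning & Döring (2024). That a high peak of a Gaussian field takes the shape of the covariance is classical (Lindgren, 1972). Indyk et al. (2011) encode the position of a coordinate in the size of a measurement. Our decoders adapt item-by-item group testing (Aldridge et al., 2019) and random coin weighing (Erdős & Rényi, 1963). Rajaraman et al. (2024) bound the attainable signal by the information gathered so far in ridge bandits, and our lower bound is in the same spirit. What is new is the use of optimization to amplify variable selection, and the resulting optimal rates.

## 2. Model and Problem Statement

Let $\mathcal A\subset\{1,\dots,D\}$ have $d$ elements. Let $f$ be a centered, measurable GP on $[-1,1]^D$ that depends only on the coordinates in $\mathcal A$, with kernel

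$$K(\mathbf x,\mathbf x')=\psi\Big(\sum_{i\in\mathcal A}\frac{(x_i-x_i')^2}{b_i^2}\Big),\qquad \psi(r)=\int_0^\infty e^{-sr}\,\nu(ds).$$

Here $\nu$ is a probability measure that is not concentrated at $0$. By Schoenberg (1938), these $\psi$ give exactly the continuous, nonconstant, unit-variance radial kernels that are valid in all dimensions. The bandwidths $b_i$ are unknown and lie in a known interval $[b,\beta b]$ with $b\le1$. The model of Chen et al., scaled to unit variance, is $\psi(r)=e^{-r}$ with $\beta=1$.

A procedure chooses points $\mathbf x_t$ adaptively, possibly at random, and observes $y_t=f(\mathbf x_t)+\epsilon_t$. The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\psi$ and $\sigma>0$ are known. The *sample complexity* $N^*$ is the least $N$ for which some procedure, given $d$ and $N$ evaluations, outputs $\mathcal A$ with probability at least $1/2$ for every $\mathcal A$ and all admissible bandwidths. Probabilities include the draw of $f$. With natural logarithms, put

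$$h=d\log D,\qquad H=\log\binom Dd,\qquad N_0=\frac{h}{\log(1+\sqrt h/\sigma^2)} .$$

Unless stated otherwise, constants $c,C>0$ and implied constants depend only on $\psi$ and $\beta$. The notation $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

Our algorithms measure coordinates in units of $b$ and stay in $[-1,1]^D$ in those units. The kernel becomes $\psi(\|\mathbf x-\mathbf x'\|_\rho^2)$, where $\|\mathbf x\|_\rho^2=\sum_i\rho_ix_i^2$. We have $\rho_i=0$ off $\mathcal A$ and $\rho_i\in[\rho_0,1]$ on $\mathcal A$, with $\rho_0=\beta^{-2}$. Write $d_\rho=\sum_i\rho_i\in[\rho_0d,d]$.

The integral formula shows that $\psi$, $-\psi'$ and $\psi''$ are positive and decreasing on $(0,\infty)$. Maximizing $s^ke^{-sr}$ over $s$ gives

$$|\psi'(r)|\le 1/r,\qquad \psi''(r)\le 1/r^2,\qquad |\psi'''(r)|\le 2/r^3. \tag{1}$$

## 3. Optimization

The first stage measures the slope of $f$ along random diagonals and takes a single step uphill.

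### 3.1. Diagonal Probes

For integers $1\le m\le n$, an *$(n,m)$-probe* assigns each variable independently and uniformly to one of $m$ groups. Let $\mathbf u_j$ equal $\sqrt{m/n}$ on group $j$ and $0$ elsewhere. The probe evaluates $f$ at each of $\pm\mathbf u_j$ a total of $\lceil\sigma^2\rceil$ times and takes half the difference of the two averages. After adding independent Gaussian noise of the appropriate variance, it obtains

$$z_j=\tfrac12\big(f(\mathbf u_j)-f(-\mathbf u_j)\big)+\mathcal N(0,1).$$

The cost is $2m\lceil\sigma^2\rceil$ evaluations. Put $a_j=\|\mathbf u_j\|_\rho^2$ and $\theta=d_\rho/n$. Then

$$\mathbb E a_j=\theta,\qquad \mathbb V a_j\le\theta m/n. \tag{2}$$

For $j\ne j'$, the four squared distances between $\pm\mathbf u_j$ and $\pm\mathbf u_{j'}$ all equal $a_j+a_{j'}$, so the covariance terms cancel. Given the groups, the $z_j$ are therefore independent, with

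$$z_j\sim\mathcal N(0,v(a_j)),\qquad v(a)=1+\tfrac12\big(1-\psi(4a)\big)\in[1,\tfrac32]. \tag{3}$$

**Finding the Scale:** We want $\theta$ to be of order one. Start at $n=\lfloor\rho_0\log D\rfloor$ and keep doubling $n$. At each value run a fresh probe with $m=\lceil n^{1/3}\rceil$, and stop as soon as $\frac1m\sum_jz_j^2\le v(3/4)$.

**Proposition 3.1.** *If $d^2\le D\le e^d$, then with probability $1-o(1)$ this search stops with $1/4<\theta<1$, after $O((1+\sigma^2)d^{1/3})$ evaluations.*

*Proof.* Initially $\theta\ge1$, and each step halves $\theta$. Consider a step with $\theta>1/4$. By (2) and Chebyshev's inequality, all the $a_j$ lie within $\theta/10$ of $\theta$, except with probability $400m^2/n$. Given the groups, the statistic has mean $\frac1m\sum_jv(a_j)$ and variance at most $5/m$. On the preceding event, the mean is at least $v(0.9)$ if $\theta\ge1$, and at most $v(0.55)$ if $\theta\le1/2$.

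The function $v$ is strictly increasing. Hence the probability of stopping when $\theta\ge1$, or of continuing when $1/4<\theta\le1/2$, is $O(n^{-1/3})$. These probabilities sum to $O((\log D)^{-1/3})$. The costs form a geometric sum over $n<4d$. ∎

### 3.2. Diagonal Ascent

Run an $(n,m)$-probe and let $j(i)$ be the group of variable $i$. For a vector of *weights* $\mathbf w\in[0,\frac12]^D$, define

$$x_i(\mathbf w)=\operatorname{sign}(z_{j(i)})\sqrt{1/n+w_i}.$$

We call $\mathbf x(\mathbf 0)$ the *peak*. Since $\|\mathbf x(\mathbf w)\|_\rho^2=\theta+\langle\rho,\mathbf w\rangle$, weight on an active variable moves the point outward. The next theorem says that, up to fluctuations of constant size, $f(\mathbf x(\mathbf w))$ is a steep deterministic function of $\langle\rho,\mathbf w\rangle$.

**Theorem 3.2.** *Let $16\le m\le n$, $1/4\le\theta\le1$ and $c_0=\psi''(8)/8$. There are an absolute constant $C_0$ and a deterministic function $F:[0,\infty)\to[0,4\sqrt m]$ with the following properties. The function $F$ depends only on $\psi,n,m$ and the multiset of the $\rho_i$.*

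***Shape:*** *On $[0,1]$ we have $c_0\sqrt m\le-F'\le4\sqrt m$ and $|F''|\le32\sqrt m$. In particular, $F(0)\ge c_0\sqrt m$.*

***Fluctuations:*** *If a fixed $\mathbf w$ has at most $k$ nonzero entries in $\mathcal A$, then for all $\lambda>0$,*

$$P\Big(\big|f(\mathbf x(\mathbf w))-F(\langle\rho,\mathbf w\rangle)\big|>C_0(k+1)\lambda\Big)\le2e^{-\lambda^2}. \tag{4}$$

*Proof.* Put $\delta=2/\sqrt m\le1/2$ and define

$$g(r,a)=\tfrac12\Big[\psi\big(\theta+r+(1-\delta)a\big)-\psi\big(\theta+r+(1+\delta)a\big)\Big],$$

$$G(r,a)=\frac{g(r,a)}{\sqrt{v(a)}},\qquad F(r)=\sqrt{2/\pi}\;m\,\mathbb E\,G(r,a_1).$$

Both arguments of $\psi$ are at least $r_0=1/4+a/2$, and $r_0^2\ge a/2$. The mean value theorem and (1) give

$$0\le g\le\delta\min(2,4a),\qquad 0\le-\partial_rg\le2\delta,\qquad|\partial_r^2g|\le16\delta,\qquad |\partial_ag|\le\frac{\delta a}{r_0^2}+\frac{\delta}{r_0}\le6\delta.$$

Since $v\ge1$ and $0\le v'(a)\le1/(2a)$, we also have $|\partial_aG|\le7\delta$.

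The upper bounds on $F$, $-F'$ and $|F''|$ follow from $m\delta=2\sqrt m$. For $r\le1$ and $a\le4$, both arguments of $\psi$ are at most $8$, so $-\partial_rg\ge\delta a\,\psi''(8)$. By (2),

$$\mathbb E\big[a_1\mathbf 1\{a_1\le4\}\big]\ge\theta-\tfrac14\mathbb Ea_1^2\ge\theta-\tfrac14(\theta^2+\theta)\ge\tfrac18 .$$

Thus $-F'\ge\sqrt{2/\pi}\sqrt{2/3}\,m\delta\,\psi''(8)/8\ge c_0\sqrt m$. As $F(1)\ge0$, this also bounds $F(0)$ from below.

We turn to (4), and write $r=\langle\rho,\mathbf w\rangle$. By (3), the variables $\zeta_j=z_j/\sqrt{v(a_j)}$ are independent standard normals, independent of the groups. Given the groups and $\mathbf z$, the process $f$ is Gaussian with variance at most $1$ and mean

$$\mu(\mathbf x)=\sum_j\frac{z_j}{2v(a_j)}\Big[\psi(\|\mathbf x-\mathbf u_j\|_\rho^2)-\psi(\|\mathbf x+\mathbf u_j\|_\rho^2)\Big].$$

Call a group *touched* if it contains an active variable with $w_i>0$. For an untouched group, $\sum_i\rho_ix_i(\mathbf w)u_{j,i}=\operatorname{sign}(z_j)a_j/\sqrt m$. Its term in $\mu(\mathbf x(\mathbf w))$ is therefore exactly $|\zeta_j|G(r,a_j)$.

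Set $\hat F=\sum_j|\zeta_j|G(r,a_j)$ and $\bar F=\sqrt{2/\pi}\sum_jG(r,a_j)$. We split the error into four parts.

1. $f(\mathbf x(\mathbf w))-\mu(\mathbf x(\mathbf w))$ is conditionally a centered normal of variance at most $1$, because the groups and $\mathbf z$ determine $\mathbf x(\mathbf w)$.
2. $|\mu(\mathbf x(\mathbf w))-\hat F|$ is at most the sum of $|\zeta_j|$ over the at most $k$ touched groups, because $0\le\psi\le1$.
3. Given the groups, $\hat F$ has mean $\bar F$ and is a Lipschitz function of $\zeta$ with constant $2\delta\sqrt m=4$. Gaussian concentration applies to $\hat F-\bar F$.
4. $\bar F$ has mean $F(r)$. Reassigning variable $i$ changes $\bar F$ by at most $14\delta\rho_im/n$. The squares of these bounds sum to at most $784\,m\,d_\rho/n^2\le784$. McDiarmid's inequality applies to $\bar F-F(r)$.

The second part has sub-Gaussian norm at most an absolute constant times $k$. The other three have absolutely bounded sub-Gaussian norm. The triangle inequality gives (4). ∎

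## 4. Variable Selection

Near the peak, an evaluation acts as a noisy measurement of $\langle\rho,\mathbf w\rangle$ with gain $\sqrt m$. We give two ways of using such measurements. The Level Test is efficient and needs no calibration. The Pooled Level Test attains the optimal constant.

### 4.1. Level Test (LT)

Each test *arms* a random set of variables and gives each armed variable a random *level*. If exactly one active variable is armed, the response is close to an affine function of its level. The level of an inactive variable is independent of the response. We therefore select a variable when many of its (level, response) pairs lie near one steep line.

Given $n$ from the scale search, set

$$m=\min\big(n,\lceil\sqrt{n\log D}\,\rceil\big),\qquad L=\max\Big(500,\Big\lfloor\big(\tfrac{m}{1+\sigma^2}\big)^{1/8}\Big\rfloor\Big),\qquad q=\Big\lceil\frac{8\log D}{\log L}\Big\rceil,$$

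$$\eta=\frac{c_0\rho_0}{144},\qquad\tau=\frac{16\eta^2\sqrt m}{L^2},\qquad R=\lceil\sigma^2/\tau^2\rceil .$$

Let $\mathcal L$ be the set of lines $\ell\mapsto y_0-\gamma\ell$ with $y_0\in\tau\mathbb Z\cap[0,5\sqrt m]$ and $\gamma\in\frac\tau L\mathbb Z\cap[9\tau,5\sqrt m]$.

Let $k_0$ be the least power of two that is at least $n/\rho_0$, and let $k_*$ be the least power of two that is at least $\sqrt{k_0}$. The *schedule* is $k_0,k_0/2,\dots,2k_*$, followed by $\log_2k_0$ copies of $k_*$.

---

**Algorithm 1** Diagonal Ascent with Level Tests

**Input:** $D,\sigma,\psi,b,\beta$.

1. Find $n$ by the search of Section 3.1.
2. Run a fresh $(n,m)$-probe to define $\mathbf x(\cdot)$. Set $\hat{\mathcal A}\leftarrow\emptyset$.
3. **For** each $k$ in the schedule, run a round of $16qk$ independent tests.
   - In each test, arm every $i\notin\hat{\mathcal A}$ independently with probability $1/(2k)$.
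   - Give each armed $i$ an independent uniform level $\ell_i\in\{1,\dots,L\}$ and the weight $w_i=\eta\ell_i/L^2$. All other weights are $0$.
   - The response $\bar y$ is the average of $R$ evaluations at $\mathbf x(\mathbf w)$.
   - After the round, add $i$ to $\hat{\mathcal A}$ if, for some line in $\mathcal L$, at least $q$ tests of the round armed $i$ and had $|\bar y-(y_0-\gamma\ell_i)|\le4\tau$.

**Output:** $\hat{\mathcal A}$ and the peak $\mathbf x(\mathbf 0)$.

---

**Theorem 4.1.** *Let $d^2\le D\le e^d$ and $\sigma\ge1/d$. With probability $1-o(1)$, Algorithm 1 satisfies both of the following.*

***Accuracy:*** *$\hat{\mathcal A}=\mathcal A$ and $f(\mathbf x(\mathbf 0))\ge c\,h^{1/4}$.*

***Sample Complexity:*** *It uses at most $CN_0$ evaluations, and time polynomial in $D$ and $N_0$.*

*Proof.* At most two values of $n$ in the search have $1/4<\theta<1$. By Proposition 3.1 and a union bound, it suffices to analyze Steps 2 and 3 for one such value, fixed in advance. Then

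$$d\le k_0=O(d),\qquad m\asymp\sqrt h,\qquad\tau\ge c\,m^{1/4}.$$

For large $d$ we also have $q\ge8$ and $|\mathcal L|=O(L^5)\le D$. The bound on $f(\mathbf x(\mathbf 0))$ follows from Theorem 3.2.

*Each active variable has a line.* Let $\mathbf e_i$ be the $i$th unit vector. By (4), except with probability $2dL\exp(-\tau^2/4C_0^2)=o(1)$,

$$\big|f(\mathbf x(\eta\ell L^{-2}\mathbf e_i))-F(\rho_i\eta\ell L^{-2})\big|\le\tau\qquad\text{for all }i\in\mathcal A,\ 1\le\ell\le L.$$

Condition on a probe and a function $f$ for which this holds. Put $\gamma_i=|F'(0)|\rho_i\eta/L^2$, so that $9\tau\le\gamma_i\le4\sqrt m$. Taylor's theorem gives

$$\big|F(\rho_i\eta\ell L^{-2})-(F(0)-\gamma_i\ell)\big|\le16\sqrt m\,(\eta/L)^2=\tau.$$

Rounding $F(0)$ and $\gamma_i$ to their grids adds an error of at most $\tau$. So some line in $\mathcal L$ is within $3\tau$ of $f(\mathbf x(\eta\ell L^{-2}\mathbf e_i))$ for every $\ell$.

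*No active variable is missed.* Call a test *clean for $i$* if $i$ is the only armed active variable and the averaged noise has magnitude at most $\tau$. An active variable with $q$ clean tests in a round is selected.

Suppose that at most $k$ active variables remain unselected at the start of a round with parameter $k$. The averaged noise has standard deviation at most $\tau$. A test is thus clean for a given remaining variable with probability at least

$$\frac1{2k}\Big(1-\frac1{2k}\Big)^{k-1}\cdot\frac12\ge\frac1{8k}.$$

The expected number of its clean tests is at least $2q$. By the Chernoff bound, it has fewer than $q$ with probability at most $e^{-q/4}<1/7$.

The clean counts are coordinates of a multinomial vector, so these failure events are pairwise negatively correlated (Joag-Dev & Proschan, 1983). The number of failures therefore has mean and variance at most $k/7$. By Chebyshev's inequality, it exceeds $k/2$ with probability at most $2/k$.

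Hence, except with probability $O(1/k_*)$, at most $k_*$ active variables survive the halving rounds. After the remaining rounds, the expected number of survivors is at most $k_*7^{-\log_2k_0}=o(1)$.

*No inactive variable is selected.* Fix a round, an unselected $i\notin\mathcal A$ and a line in $\mathcal L$. The responses in this round are independent of whether $i$ is armed and of its levels, so we may condition on them. Since $\gamma>8\tau$, each response matches at most one level. The probability of $q$ matches is thus at most

$$\binom{16qk}{q}\Big(\frac1{2kL}\Big)^q\le\Big(\frac{8e}L\Big)^q\le L^{-q/2}\le D^{-4}.$$

A union bound over $D$ variables, $D$ lines and $O(\log d)$ rounds gives $o(1)$.

*Cost.* The schedule sums to $O(d)$, so there are $O(h/\log L)$ tests. The choice of $L$ gives $R=O(1+\sigma^2/m)$. Including the probes, the number of evaluations is

$$O\Big((1+\sigma^2)m+\Big(1+\frac{\sigma^2}m\Big)\frac h{\log L}\Big)=O\Big(\sigma^2\sqrt h+\frac h{\log L}\Big). \tag{5}$$

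We have $\sigma^2\sqrt h\le N_0$, because $\log(1+x)\le x$. It remains to check that $\log(1+\sqrt h/\sigma^2)\le C\log L$. For $\sigma\ge1$ this follows from $\sqrt h/\sigma^2\le CL^8$. For $1/d\le\sigma<1$ the left side is at most $\log(1+d^3)$, while $\log L\ge c\log d$.

Finally, the selection rule only enumerates variables, lines and tests, so it takes polynomial time. ∎

### 4.2. Pooled Level Test (PLT)

Now suppose that $d$ is known and $\beta=1$, so that $\rho$ is the indicator vector of $\mathcal A$. With $n=d$, the function $F$ is known. We can then arm many active variables at once and read off the exact sum of their levels. Put

$$\Lambda=\log d,\quad m=\lfloor d/\Lambda^2\rfloor,\quad\kappa=\Lambda^3,\quad p=\kappa/d,\quad L=\lfloor\sqrt d/\Lambda^9\rfloor,\quad T=\Big\lceil\frac{H+\Lambda}{\log(L/2)}\Big\rceil .$$

The first batch is a $(d,m)$-probe. The second batch has $T$ evaluations. For evaluation $t$, each variable independently receives the level $\ell_{ti}=0$ with probability $1-p$, and otherwise a uniform level in $\{1,\dots,L\}$. We observe $y_t$ at $\mathbf x(\mathbf w_t)$, where $w_{ti}=\ell_{ti}/(2\kappa L)$.

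Let $\hat S_t$ be the integer $S\in[0,2\kappa L]$ for which $F(S/(2\kappa L))$ is closest to $y_t$. Output any set $\mathcal B$ of size $d$ such that $S_t(\mathcal B):=\sum_{i\in\mathcal B}\ell_{ti}$ equals $\hat S_t$ for all $t$. This last step is an exhaustive search.

**Theorem 4.2.** *Fix $\sigma>0$, and let $\beta=1$ and $2d\le D\le e^d$. As $d\to\infty$, PLT uses $(2+o(1))H/\log d$ evaluations and outputs $\mathcal A$ with probability $1-o(1)$.*

*Proof.* We have $H\ge d\log(D/d)\ge d\log2$ and $\log(L/2)=(\frac12+o(1))\Lambda$. Thus $T=(2+o(1))H/\Lambda\le d^2$. The probe costs only $O(d/\Lambda^2)=o(T)$.

*The sums are read correctly.* By the Chernoff bound, a given evaluation arms more than $2\kappa$ active variables with probability at most $e^{-\kappa/3}$. The levels are independent of $f$ and of the probe. We may therefore condition on them and apply (4) with $\lambda=\Lambda$. Together with a Gaussian tail bound for $\epsilon_t$ and a union bound over $t$, this gives, with probability $1-o(1)$,

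$$S_t(\mathcal A)\le2\kappa L\quad\text{and}\quad\big|y_t-F\big(S_t(\mathcal A)/(2\kappa L)\big)\big|=O(\Lambda^4)\qquad\text{for all }t.$$

Consecutive candidate values of $F$ differ by at least $c_0\sqrt m/(2\kappa L)\ge c\Lambda^5$. Hence $\hat S_t=S_t(\mathcal A)$ for all $t$.

*The sums determine $\mathcal A$.* Let $|\mathcal B|=d$ and $|\mathcal A\setminus\mathcal B|=j\ge1$. Given that some variable in the symmetric difference is armed, the two sums agree with probability at most $1/L$. Therefore

$$P\big(S_t(\mathcal B)=S_t(\mathcal A)\big)\le\varphi(2pj),\qquad\varphi(x)=\big(1-\tfrac1L\big)e^{-x}+\tfrac1L.$$

The function $\varphi$ is decreasing and log-convex, with $\varphi(0)=1$ and $\varphi(2\Lambda)\le2/L$. So all $T$ sums agree with probability at most

$$\exp\big(-\min(1,pj/\Lambda)\,(H+\Lambda)\big).$$

There are at most $e^H$ sets with $pj\ge\Lambda$, and together they contribute at most $e^{-\Lambda}$. For each smaller $j$ there are at most $(dD)^j\le e^{4j\Lambda\log(D/d)}$ sets, and each contributes at most $e^{-j\Lambda^2\log(D/d)}$. The sum over $j\ge1$ tends to zero. ∎

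## 5. Lower Bounds

An evaluation can be highly informative only where $|f|$ is large, and large values take time to find. The next theorem makes both statements quantitative. It applies to the identification of any kernel hyperparameter.

**Theorem 5.1.** *Choose a kernel $K$ uniformly from $M$ candidates, each with $K(\mathbf x,\mathbf x)\le1$, and draw $f$ from the centered GP with that kernel. Suppose a procedure makes $N$ evaluations and names the kernel with probability $p_s$. Let $E=\frac1N\sum_t\mathbb Ef(\mathbf x_t)^2$. Then*

$$\mathbb Ef(\mathbf x_t)^2\le1+\frac{t-1}{1+\sigma^2}, \tag{6}$$

$$p_s\log M-\log2\le\frac N2\log\Big(1+\frac E{\sigma^2}\Big), \tag{7}$$

$$p_s\le\frac{\sigma^2+E}V+\frac1M\Big(\frac{eV}{\sigma^2}\Big)^{N/2}\qquad\text{for all }V>0. \tag{8}$$

*Inequality (6) holds even if the procedure is told the kernel.*

*Proof.* Let $U$ be the internal randomness of the procedure.

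For (6), condition on $K$ and $U$. Let $\mu_t$ and $K_t$ be the posterior mean and covariance after $t$ evaluations, and let $\|\cdot\|_K$ be the reproducing kernel Hilbert space norm. With $s_t^2=K_{t-1}(\mathbf x_t,\mathbf x_t)\le1$,

$$\mu_t-\mu_{t-1}=K_{t-1}(\cdot,\mathbf x_t)\,\frac{y_t-\mu_{t-1}(\mathbf x_t)}{s_t^2+\sigma^2}.$$

Given the past, the numerator has mean zero and variance $s_t^2+\sigma^2$.

Let $\mathbf K$ be the kernel matrix of the earlier points, let $\mathbf k=(K(\mathbf x_u,\mathbf x_t))_{u<t}$, and put $\mathbf c=(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k$. Then

$$\|K_{t-1}(\cdot,\mathbf x_t)\|_K^2=K(\mathbf x_t,\mathbf x_t)-2\mathbf c^T\mathbf k+\mathbf c^T\mathbf K\mathbf c=s_t^2-\sigma^2\|\mathbf c\|^2\le s_t^2 .$$

So $\mathbb E\|\mu_t\|_K^2$ grows by at most $\mathbb E[s_t^2/(s_t^2+\sigma^2)]\le1/(1+\sigma^2)$ per step. Now (6) follows from

$$\mathbb Ef(\mathbf x_t)^2=\mathbb E\big[s_t^2+\mu_{t-1}(\mathbf x_t)^2\big]\le1+\mathbb E\|\mu_{t-1}\|_K^2.$$

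The other two inequalities are the classical converses for a Gaussian channel with feedback. For (7), note that $\mathbb Ey_t^2=\sigma^2+\mathbb Ef(\mathbf x_t)^2$. The chain rule and the maximum entropy property of the normal law give

$$I(K;y_{1:N}\mid U)\le I(K,f;y_{1:N}\mid U)\le\sum_t\tfrac12\log\big(1+\mathbb Ef(\mathbf x_t)^2/\sigma^2\big).$$

Apply Jensen's inequality on the right and Fano's inequality on the left.

For (8), Markov's inequality shows that $y_{1:N}$ lies outside the ball of radius $\sqrt{NV}$ with probability at most $(\sigma^2+E)/V$. This ball has volume at most $(2\pi eV)^{N/2}$. Given $K$ and $U$, the density of $y_{1:N}$ is at most $(2\pi\sigma^2)^{-N/2}$. For each $U$ the $M$ decision regions are disjoint. So the probability of a correct answer with $y_{1:N}$ inside the ball is at most $M^{-1}(eV/\sigma^2)^{N/2}$. ∎

We apply Theorem 5.1 with $\mathcal A$ uniform and all bandwidths equal to $b$, so that $\log M=H$. This gives our two main results.

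**Theorem 5.2.** *For all sufficiently large $d$, all $d^2\le D\le e^d$ and all $\sigma\ge1/d$,*

$$\frac16\cdot\frac{d\log D}{\log\big(1+\sqrt{d\log D}/\sigma^2\big)}\;\le\;N^*\;\le\;C\cdot\frac{d\log D}{\log\big(1+\sqrt{d\log D}/\sigma^2\big)} .$$

*Proof.* For the upper bound, stop Algorithm 1 after $CN_0$ evaluations.

For the lower bound, $D\ge d^2$ gives $H\ge h/2$. If $p_s\ge1/2$ and $d$ is large, (7) yields

$$N\log(1+E/\sigma^2)\ge h/3. \tag{9}$$

Put $x=\sqrt h/\sigma^2$. We may assume $N\le N_0$, and then $N/\sigma^4\le x^2/\log(1+x)\le x(1+x)$. By (6),

$$1+E/\sigma^2\le1+1/\sigma^2+N/\sigma^4\le(1+x)^2.$$

Substituting this in (9) gives $N\ge N_0/6$. ∎

**Theorem 5.3.** *Fix $\sigma$, $b$ and $\xi\in(0,1)$, and let $\beta=1$. Assume that $1-\psi(r)=O(r^\alpha)$ for some $\alpha>0$, as holds for the squared-exponential and Matérn kernels. Let $d\to\infty$ with $2d\le D\le e^d$, with $d$ known and $\mathcal A$ uniform.*

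*With $(2+\xi)H/\log d$ evaluations in two batches, $\mathcal A$ can be recovered with probability tending to one. With $(2-\xi)H/\log d$ evaluations, every adaptive procedure succeeds with probability tending to zero.*

*Proof.* The first claim is Theorem 4.2. For the second, note that $f$ depends on $d$ coordinates. The covering number of the domain at radius $\varepsilon\le2$ in the canonical metric is therefore at most $(C\sqrt d\,\varepsilon^{-1/\alpha})^d$, where $C$ may now depend on $b$. Dudley's entropy bound and Gaussian concentration give

$$E\le\mathbb E\sup f^2=O(d\log d). \tag{10}$$

Take $V=d\log^2d$ in (8). The first term is $O(1/\log d)$, and the second is at most $\exp(-(\xi/2-o(1))H)$. ∎

We close with three remarks.

**Fixed Designs:** If the points are chosen in advance, then $E=1$. For $D\ge d^2$, inequality (9) forces

$$N\ge\frac{h}{3\log(1+\sigma^{-2})}\ge\frac{\sigma^2h}3.$$

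In the range of Theorem 5.2, adaptivity therefore saves a factor of order at least $\log d$ at fixed noise. It saves a factor of order at least $\sqrt{d\log D}$ when $\sigma^2\ge\sqrt h$.

**Optimal Selection Requires Optimization:** In the same range, let $\sigma^2\ge\sqrt h$. Suppose a procedure succeeds with probability $1/2$ using at most $B\sigma^2\sqrt h$ evaluations. Then (9) gives $E\ge\sqrt h/(3B)$. By (6), no procedure with this budget can find a point with $\mathbb Ef^2>1+B\sqrt h$, even if it is told $\mathcal A$.

Every sample-optimal selector is thus, in mean square and up to a constant factor, an optimal maximizer of $|f|$ for its budget. By Theorem 4.1, Algorithm 1 is order-optimal for both tasks at once.

**Larger Extrinsic Dimension:** If $D>e^d$ and $d$ is known, start the scale search at $\lfloor\rho_0d\rfloor$. The proof of Theorem 4.1 then applies with $m\asymp d$. For $\sigma\ge1/d$, the left side of (5) is $O(h/\log(1+d/\sigma^2))$.

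For fixed $b$ and the kernels of Theorem 5.3, inequalities (9) and (10) give $N^*\ge h/\big(3\log(1+Cd\log d/\sigma^2)\big)$. These bounds match up to constants when $\sigma^2\le\sqrt d$. Otherwise they differ by a factor of at most $O(\log d)$.

## 6. Conclusions

We determined the sample complexity of finding the active variables of a GP sample, including the exact constant at fixed noise. The optimal methods optimize before they select, because a high peak amplifies the effect of every active variable.

The results are asymptotic in $d$ and rely on the GP prior. The constants are large, the convergence in Theorem 4.2 is slow, and we have not evaluated the algorithms empirically. Three cases remain open: noise below $1/d$, including exact evaluations; active bandwidths with unbounded ratios; and the remaining $\log d$ gap for $D>e^d$ at high noise.
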